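# Weighted Harmonic Map Colorization at Vanishing Smoothing Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colorization extends color from a few marked regions to the whole of a gray image. In the model of Kang and March, the chromaticity minimizes a Dirichlet energy with weight $g(|\nabla G_\sigma*B_o|)$, where $B_o$ is the brightness, and the sphere constraint is approximated by a penalty. We study the limit $\sigma\to0$, a question raised by Ferreira, Fonseca and Mascarenhas, for positive color data and for the rational and exponential functions $g$ of the model.

Suppose that constant colors, not all equal, are given on finitely many disjoint discs. We show that for a Baire generic continuous $B_o\in W^{1,p}$, the limit points of the constrained colorization on the unmarked region are *all* the measurable maps into the spherical convex hull of these colors. Here $p<2$ for the rational $g$, which is optimal, and $p<\infty$ for the exponential $g$.

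We also locate, up to a logarithm, the integrability of $R_o=1/g(|\nabla B_o|)$ that guarantees convergence. If $\exp(c\sqrt{R_o})$ is integrable for some $c>0$, the colorizations converge and the penalty method converges uniformly in $\sigma$. Both statements fail for an image with $\exp(\sqrt{R_o}/\log^\beta(2+R_o))$ integrable for all $\beta>1$. The negative results hold for every regularization that is continuous in the image and the penalty parameter and is consistent on Lipschitz images.

## 1 Introduction

This paper concerns the role of smoothing in the recovery of a color image from its brightness $B_o$ and from a chromaticity $C_o$ known only outside a set $D$. In [8], Kang and March proposed to minimize

$$\int_\Omega g(|\nabla G_\sigma*B_o|)\,|\nabla C|^2dx+\lambda\int_{D^c}|C-C_o|^2dx+\alpha\int_\Omega(1-|C|)^2dx, \tag{1}$$

where $G_\sigma$ is a Gaussian kernel and, for some $a>0$,

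$$g(t)=\frac1{1+(t/a)^2}\qquad\text{or}\qquad g(t)=e^{-(t/a)^2}. \tag{2}$$

They proved that, as $\alpha\to\infty$, a subsequence of minimizers converges to a minimizer under the constraint $|C|=1$ [8, Proposition 2]. Their proof uses a positive lower bound for the weight. This bound comes from the convolution, a device familiar from [5]. The authors regard the convolution as a theoretical tool, and they omit it in their computations.

In [6], Ferreira, Fonseca and Mascarenhas pointed out that the behavior of the model as $\sigma\to0$ had not been studied. They then analyzed a different functional, without smoothing and with linear growth. The closest results for quadratic growth concern scalar problems with degenerate weights. In [11], Zhikov showed that smooth functions need not be dense in the energy space, and that the limit of solutions can depend on how the weight is approximated. Examples of non-density built on Cantor sets are given in [2], and a sufficient condition for density is proved in [12, 1]. High contrast conductivities are also known to have a large class of limit energies [4]. In these approximation results the weights can be chosen freely. In (1) they all come from one image through a prescribed smoothing, and the unknown is constrained to a sphere.

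We show how far the convergence theory of [8] extends to $\sigma=0$. Throughout, $g$ is one of the functions (2), the given colors have positive components, and $R_o=1/g(|\nabla B_o|)$.

Our first main result, Proposition 2, says that for a generic Sobolev image the limit is as undetermined as the maximum principle allows. Let constant colors, not all equal, be given on finitely many disjoint discs. Let $p<2$ for the rational $g$, or $p<\infty$ for the exponential $g$. For a generic continuous $B_o\in W^{1,p}$, every measurable coloring of $D$ by mixtures of the given colors is the limit of the colorization along some sequence $\sigma_n\to0$. Thus one gray image and three colored dots produce every chromaticity field in the gamut of the dots.

Convergence holds under a much stronger hypothesis. If $B_o\in W^{1,1}\cap L^\infty$ and $\exp(c\sqrt{R_o})\in L^1$, the minimizer depends continuously on $(\sigma,\alpha)\in[0,1]\times[1,\infty]$. This is Proposition 1, which we deduce from Zhikov's density theorem.

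Our second main result, Proposition 3, shows that this hypothesis is sharp up to a logarithm. For two colors given on two strips, we construct an image with $\exp(\sqrt{R_o}/\log^\beta(2+R_o))\in L^1$ for all $\beta>1$. As $\sigma\to0$, a fixed region swings back and forth between nearly the first color and nearly the second. Moreover, along suitable sequences of scales, the penalized solution for every finite $\alpha\ge1$ stays a fixed distance away from the constrained solution.

Changing the smoothing does not help. Both negative results hold for any method that depends continuously on $\alpha$ and on the image in the uniform norm, and that converges to the unsmoothed solution on Lipschitz images, uniformly in $\alpha$. The mechanism is that a faint, fine texture is invisible at one scale and blocks the diffusion of color at a smaller scale.

Section 2 sets up the problem, proves Proposition 1, and reduces suitable weights to finite networks. Section 3 treats generic images, and Section 4 contains the borderline example.

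## 2 Colorization via degenerate weights

Let $\Omega=(0,1)^2$ and $\lambda>0$. The set $D\subset\Omega$ is measurable, and $D^c=\Omega\setminus D$ has positive measure. The datum $C_o$ is a measurable map from $D^c$ to $S^2_+=\{\xi\in S^2:\xi_1,\xi_2,\xi_3>0\}$. We write $u_A$ for the mean of $u$ over $A$, and $c$ for constants that may change from line to line.

A *weight* is a measurable function $w:\Omega\to(0,1]$ with $1/w\in L^1(\Omega)$. We set

$$[u]_{w,A}=\Big(\int_Aw|\nabla u|^2dx\Big)^{1/2},\qquad [u]_w=[u]_{w,\Omega}.$$

For $\alpha\in[1,\infty]$, with the convention $\infty\cdot0=0$, we minimize

$$F_{w,\alpha}(C)=[C]_w^2+\lambda\int_{D^c}|C-C_o|^2dx+\alpha\int_\Omega(1-|C|)^2dx \tag{3}$$

over all $C\in W^{1,1}(\Omega;\mathbb R^3)$ with $|C|\le1$. When $\inf w>0$, these are the penalized ($\alpha<\infty$) and constrained ($\alpha=\infty$) problems of [8]. A constant competitor shows that the minimum is at most $4\lambda$.

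We first prove uniqueness, so that no failure of convergence can be attributed to a choice among minimizers. The proof uses the convexity argument of [3]; see [10] for uniqueness of harmonic maps into a hemisphere.

**Lemma 1** *For every weight $w$ and every $\alpha\in[1,\infty]$, the functional (3) has exactly one minimizer $C[w,\alpha]$. Its values lie in the closed convex cone generated by the values of $C_o$.*

**Proof.** *Step 1: Existence.* Since $1/w\in L^1$, the space $L^2(w\,dx)$ embeds in $L^1$. A minimizing sequence therefore has a subsequence that converges a.e., with gradients converging weakly in $L^2(w\,dx)$. All three terms are lower semicontinuous along it.

*Step 2: Convexity.* Let $U,V$ be minimizers and put $Z_i=((U_i^2+V_i^2)/2)^{1/2}$. Then
$$|Z|^2=\tfrac12(|U|^2+|V|^2),\qquad |Z|\ge\tfrac12(|U|+|V|),\qquad Z_i\ge\tfrac12(U_i+V_i),$$
and on $\{Z_i>0\}$,

$$|\nabla Z_i|^2=\frac{|\nabla U_i|^2+|\nabla V_i|^2}2-\frac{|U_i\nabla V_i-V_i\nabla U_i|^2}{4Z_i^2}.$$

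Each integrand of (3) at $Z$ is thus at most the mean of its values at $U$ and $V$. Hence $Z$ is a minimizer and equality holds a.e. Since $C_o$ has positive components, $U=V=Z$ a.e. on $D^c$. Also $U_i\nabla V_i=V_i\nabla U_i$, which gives $Z_i\nabla U_i=U_i\nabla Z_i$ a.e. in $\Omega$.

*Step 3: Positivity and uniqueness.* For $t,\varepsilon>0$, add $t/(Z_i+\varepsilon)$ to the component $Z_i$ and project the result onto the closed unit ball. The new map has modulus at least $|Z|$, so its penalty is no larger than that of $Z$. The projection does not increase the other two terms. Differentiating at $t=0$, we obtain

$$[\log(Z_i+\varepsilon)]_w^2+\lambda\int_{D^c}\frac{(C_o)_i}{Z_i+\varepsilon}\,dx\le\lambda .$$

Thus $Z_i>0$ a.e. on $D^c$, and Poincaré's inequality bounds $\log(Z_i+\varepsilon)$ in $W^{1,1}$ as $\varepsilon\to0$. So $Z_i>0$ a.e. in $\Omega$ and $|\nabla Z_i|/Z_i\in L^1$. By Step 2,

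$$\Big|\nabla\frac{U_i}{Z_i+\varepsilon}\Big|\le\frac{\sqrt2\,\varepsilon}{Z_i+\varepsilon}\,\frac{|\nabla Z_i|}{Z_i}\longrightarrow0\quad\text{in }L^1 .$$

Therefore $U_i/Z_i$ is constant, and it equals $1$ on $D^c$. So $U=Z$, and likewise $V=Z$.

*Step 4: Range.* Let $\omega$ be a unit vector with $\omega\cdot C_o\ge0$ on $D^c$. Reflect in the plane $\omega^\perp$ those values of the minimizer $C$ for which $\omega\cdot C<0$. This operation is 1-Lipschitz, preserves $|C|$ and fixes $C_o$, so it does not increase (3). By uniqueness, $\omega\cdot C\ge0$ a.e. The cone is a countable intersection of such half-spaces. $\square$

We write $w_B=g(|\nabla B|)$. As in [6], images are extended by zero outside $\Omega$. We take $G_\sigma(x)=(4\pi\sigma)^{-1}e^{-|x|^2/4\sigma}$; another normalizing constant only changes $a$. The colorization of $B_o$ is

$$C_{\sigma,\alpha}(B_o)=C[w_{G_\sigma*B_o},\alpha]\quad(\sigma>0),$$

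and we put $C_{0,\alpha}(B_o)=C[w_{B_o},\alpha]$ when $w_{B_o}$ is a weight.

### 2.1 Convergence of minimizers under exponential integrability

We use Zhikov's density theorem [12], in the form of [1, Theorem 4.1] applied to the closed square:

*If $\liminf_{n\to\infty}n^{-2}\|w\|_{L^n}\|1/w\|_{L^n}<\infty$, then Lipschitz functions are dense, for the norm $(\int wu^2dx+[u]_w^2)^{1/2}$, among the functions $u\in W^{1,1}(\Omega)$ for which this norm is finite.*

The hypothesis holds if $w\le1$ and $\exp(c/\sqrt w)\in L^1$, because then $\int w^{-n}\le(2n)!\,c^{-2n}\int\exp(c/\sqrt w)$.

We also fix a smooth map $\Pi:\mathbb R^3\to S^2$ with bounded derivative that is the identity on $\overline{S^2_+}$. To obtain it, replace the component $s$ of a vector along $(1,1,1)/\sqrt3$ by a smooth function of $s$ that has bounded derivative, is at least $1/4$, and equals $s$ for $s\ge1/2$. Then normalize.

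**Lemma 2** *Let $w_j,w$ be weights such that $w_j\to w$ a.e., $1/w_j$ is bounded in $L^2_{loc}(\Omega)$, and $\exp(c/\sqrt w)\in L^1(\Omega)$ for some $c>0$. If $\alpha_j\to\alpha$ in $[1,\infty]$, then $C[w_j,\alpha_j]\to C[w,\alpha]$ in $L^2$.*

**Proof.** By Hölder's inequality, $C_j=C[w_j,\alpha_j]$ is bounded in $W^{1,4/3}_{loc}$. Every subsequence has a further subsequence converging to some $C$ in $L^2(\Omega)$ and weakly in $W^{1,4/3}_{loc}$. Since $\sqrt{w_j}\to\sqrt w$ in $L^4$, we have $\sqrt{w_j}\nabla C_j\rightharpoonup\sqrt w\nabla C$ in $L^2$. Hence $C\in W^{1,1}(\Omega;\mathbb R^3)$ and

$$F_{w,\alpha}(C)\le\liminf_j F_{w_j,\alpha_j}(C_j)\le\lim_j F_{w_j,\alpha_j}(V)=F_{w,\alpha}(V) \tag{4}$$

for every Lipschitz competitor $V$ with $F_{w,\alpha}(V)<\infty$.

Let $C^*=C[w,\alpha]$. The density theorem gives Lipschitz maps $V_k\to C^*$ a.e. with $[V_k-C^*]_w\to0$. If $\alpha<\infty$, insert in (4) their projections onto the unit ball. If $\alpha=\infty$, insert $\Pi(V_k)$; here $[\Pi(V_k)-C^*]_w\to0$ by the chain rule, since $\Pi(C^*)=C^*$. In both cases $F_{w,\alpha}(C)\le F_{w,\alpha}(C^*)$, so $C=C^*$. $\square$

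**Proposition 1** *Let $B_o\in W^{1,1}(\Omega)\cap L^\infty(\Omega)$, and suppose that $\exp(c\sqrt{R_o})\in L^1(\Omega)$ for some $c>0$. Then $(\sigma,\alpha)\mapsto C_{\sigma,\alpha}(B_o)$ is continuous from $[0,1]\times[1,\infty]$ to $L^2$. In particular,*

$$\lim_{\sigma\to0}\ \sup_{1\le\alpha\le\infty}\|C_{\sigma,\alpha}-C_{0,\alpha}\|_{L^2}=0,\qquad\lim_{\alpha\to\infty}\ \sup_{0\le\sigma\le1}\|C_{\sigma,\alpha}-C_{\sigma,\infty}\|_{L^2}=0 .$$

**Proof.** Near a positive value of $\sigma$, the weights $w_\sigma=w_{G_\sigma*B_o}$ are bounded below and vary continuously, so Lemma 2 applies. As $\sigma\to0$, integration by parts gives

$$\nabla G_\sigma*B_o=G_\sigma*(1_\Omega\nabla B_o)+o(1)\quad\text{locally uniformly in }\Omega. \tag{5}$$

Hence $w_\sigma\to w_{B_o}$ a.e. For both functions (2), $g^{-4}$ is convex and $g(t+1)^{-1}\le c\,g(t)^{-2}$. By Jensen's inequality, on each compact subset of $\Omega$ and for small $\sigma$,
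$$w_\sigma^{-2}\le c\,G_\sigma*\big(g(1_\Omega|\nabla B_o|)^{-4}\big).$$
The integral of the right side over $\Omega$ is at most $c(1+\int_\Omega R_o^4)$. So Lemma 2 applies again. The two limits follow from uniform continuity on a compact set. $\square$

Our negative results use only two properties of the smoothing.

**Definition** A *regularization* is a family of continuous maps
$$\mathcal S_\sigma:\mathcal C(\overline\Omega)\times[1,\infty]\to L^2(\Omega;\mathbb R^3),\qquad0<\sigma\le1,$$
such that, for every Lipschitz $B$,
$$\lim_{\sigma\to0}\ \sup_\alpha\|\mathcal S_\sigma(B,\alpha)-C[w_B,\alpha]\|_{L^2}=0 .$$

The Gaussian model $\mathcal S_\sigma(B,\alpha)=C_{\sigma,\alpha}(B)$ is a regularization. Continuity follows from Lemma 2, since $B\mapsto\nabla G_\sigma*B$ is continuous in the uniform norm. The limit follows from Proposition 1.

### 2.2 Reduction to finite networks

An arbitrarily faint change of the image can prescribe the weight on an open set.

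**Lemma 3** *Let $B$ be $M$-Lipschitz on $\overline\Omega$, with $M>0$. Let $W\subset\Omega$ be open and $\eta>0$. There is an $M$-Lipschitz $B'$ with $B'=B$ outside $W$, $|\nabla B'|=M$ a.e. in $W$, and $\|B'-B\|_\infty\le\eta$.*

**Proof.** Let $Z$ be the union of $\overline\Omega\setminus W$ and a finite $\eta/(2M)$-net of $\overline\Omega$. Use McShane's formula [9],
$$B'(x)=\min_{z\in Z}\,(B(z)+M|x-z|).$$
Then $B\le B'\le B+2M\operatorname{dist}(\cdot,Z)$. At $x\notin Z$, the function $B'$ decreases at rate $M$ along the segment to a minimizing $z$. $\square$

A *network* is a finite graph with conductances $c_e>0$ on its edges and disjoint Lipschitz domains $U_v\subset\Omega$, called *cells*, attached to its vertices. Some vertices are *terminals*. We require that $D^c$ is the union of the terminal cells up to a null set, and that $C_o$ is a constant $q_v$ on each terminal cell.

Let $\rho_\alpha$ be the Euclidean distance if $\alpha<\infty$, and the geodesic distance on $S^2$ if $\alpha=\infty$. The discrete energy is

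$$E_\alpha(\xi)=\sum_{e=vv'}c_e\,\rho_\alpha(\xi_v,\xi_{v'})^2,\qquad\xi_v\in\overline{S^2_+},\quad\xi_v=q_v\text{ at the terminals}.$$

It is the same for all finite $\alpha$. We denote by $\Delta$ the simplex of vectors $(\phi_v)$ with $\phi_v\ge0$ and $\sum_v\phi_v=1$.

**Lemma 4** *Given a network and $b,\varepsilon>0$, there is $\delta\in(0,1]$ with the following property. Let $w$ be a weight with $\inf w>0$, let $0<\kappa\le\delta$, and let $Q_e\subset\Omega$ be disjoint measurable sets with union $Q$. Let $\phi:\Omega\to\Delta$ and $\zeta:\Omega\to[0,1]$ be Lipschitz, and let $Y$ be the set where $\phi$ is not a vertex of $\Delta$. Suppose that for all vertices $v$ and all edges $e=vv'$:*

*(a) $w\ge b$ and $\phi_v=1$ on $U_v$, while $\phi_v+\phi_{v'}=1$ and $\zeta=1$ on $Q_e$;*

*(b) $[\phi_v]^2_{w,Q_e}\le(1+\delta)\kappa c_e$ and $[\phi]^2_{w,Y\setminus Q}+[\zeta]^2_{w,Y\setminus Q}\le\delta\kappa$;*

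*(c) $\sqrt{\kappa c_e}\,|u_{U_v}-u_{U_{v'}}|\le[u]_{w,Q_e}+\delta[u]_w$ for all $u\in W^{1,2}(\Omega)$.*

*If $\alpha=\infty$, or if $1\le\alpha<\infty$ and $\alpha\,|Y\cap\{\zeta>0\}|\le\delta\kappa$, then some minimizer $\xi$ of $E_\alpha$ satisfies*
$$\sum_v\int_{U_v}|C[w,\alpha]-\xi_v|^2dx\le\varepsilon^2 .$$

**Proof.** Suppose there are counterexamples with $\delta_j\to0$, and let $C_j$ be their minimizers. We may assume that the $\alpha_j$ are all finite or all infinite, so that $\rho=\rho_{\alpha_j}$ and $E=E_{\alpha_j}$ are fixed.

*Step 1: Upper bound.* Let $\eta$ minimize $E$. Map each edge of $\Delta$ at constant speed onto the geodesic between the corresponding points $\eta_v,\eta_{v'}$. A Lipschitz extension followed by $\Pi$ gives a Lipschitz map $\Theta:\Delta\to S^2$ with these values on the edges. Take the competitor

$$V=\Theta(\phi)\ \text{ if }\alpha_j=\infty,\qquad V=\zeta\sum_v\phi_v\eta_v+(1-\zeta)\Theta(\phi)\ \text{ otherwise}.$$

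On $Q_e$ we have $|\nabla V|=\rho(\eta_v,\eta_{v'})|\nabla\phi_v|$ a.e. On $Y\setminus Q$ we have $|\nabla V|\le c(|\nabla\phi|+|\nabla\zeta|)$, and $\nabla V=0$ a.e. outside $Y$. The fidelity term vanishes, and the penalty is at most $\delta_j\kappa_j$. Therefore

$$F_{w_j,\alpha_j}(C_j)\le\kappa_j(\min E+o(1)). \tag{6}$$

*Step 2: Lower bound.* The right side of (6) tends to zero. By (a) and Poincaré's inequality, a subsequence of $C_j$ converges in each $L^2(U_v)$ to a constant $\xi_v$. Since $\alpha_j\ge1$, we have $|\xi_v|=1$, and Lemma 1 gives $\xi_v\in\overline{S^2_+}$. The fidelity term gives $\xi_v=q_v$ at the terminals.

Apply (c) to $u=\rho(C_j,\xi_v)$, which satisfies $|\nabla u|\le|\nabla C_j|$. Using (6) for the last term of (c), we find

$$c_e\,\rho(\xi_v,\xi_{v'})^2\le\liminf_j\kappa_j^{-1}[C_j]^2_{w_j,Q_e}.$$

Summing over $e$ and using (6) again gives $E(\xi)\le\min E$. So the conclusion holds for large $j$ in the subsequence, a contradiction. $\square$

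## 3 Colorization of generic images

In this section $D^c$ is a finite union of disjoint closed discs in $\Omega$. The datum $C_o$ is constant on each disc and takes at least two values. Let $K\subset S^2_+$ be the spherical convex hull of these values, that is, the set of unit vectors in the convex cone they generate.

Let $X_p=W^{1,p}(\Omega)\cap\mathcal C(\overline\Omega)$, with norm $\|B\|_\infty+\|\nabla B\|_{L^p}$. This is a Banach space in which Lipschitz functions are dense. Positive images form an open subset of it.

**Proposition 2** *Let $D$ and $C_o$ be as above. Let $1\le p<2$ if $g$ is rational, and $1\le p<\infty$ if $g$ is exponential. For every regularization $\mathcal S_\sigma$, there is a dense $G_\delta$ set of images $B_o\in X_p$ with the following property. For every measurable $T:D\to K$ there is a sequence $\sigma_n\to0$ such that*

$$\mathcal S_{\sigma_n}(B_o,\alpha)\to T\quad\text{in }L^2(D),\qquad\text{for every }\alpha\in[1,\infty].$$

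*In particular, for generic $B_o\in X_p$, the set of limit points of $C_{\sigma,\infty}(B_o)$ in $L^2(D)$ as $\sigma\to0$ is exactly $L^2(D;K)$.*

### 3.1 Color blending on planar networks

Joining every cell directly to three colored discs would require a nonplanar graph. We therefore mix the colors in two stages.

**Lemma 5** *Let $T_1,\dots,T_N\in K$ and $\varepsilon>0$. There is a planar graph with positive conductances, with one terminal for each given disc, and with distinct non-terminal vertices $v_1,\dots,v_N$, such that $|\xi_{v_i}-T_i|<\varepsilon$ for all $i$, all $\alpha\in[1,\infty]$ and all minimizers $\xi$ of $E_\alpha$.*

**Proof.** The set $K$ is a convex spherical polygon or an arc. Its corners $q_1,\dots,q_l$, in cyclic order, are among the given colors, and $l\ge2$.

Divide each side $q_iq_{i+1}$ with $2\le i<l$ into $n$ equal edges of conductance $1$. Join $q_1$ by a geodesic *spoke* to each of $q_2,\dots,q_l$ and to each division point. Divide every spoke into $n$ equal edges of conductance $\tau$. This draws a graph in $K$ without crossings. The corners are terminals, and any unused discs are added as isolated terminals.

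Let $\xi^0_v$ be the position of $v$ in this drawing. For large $n$, every $\varepsilon$-ball centered in $K$ contains at least $N$ non-terminal vertices. Fix such an $n$ and distinct non-terminal vertices $v_i$ with $|\xi^0_{v_i}-T_i|<\varepsilon$.

Geodesic distances $d$ in $\overline{S^2_+}$ are at most $\pi/2$. On $[0,\pi/2]$, both $d^2$ and the squared chord $2-2\cos d$ are increasing and strictly convex. Hence, for either energy, the unique optimal chain of $n$ equally weighted edges between two given points is the equal subdivision of their geodesic.

As $\tau\to0$, every limit of minimizers minimizes the energy of the sides, so it agrees there with $\xi^0$. In every minimizer, each spoke is the equal subdivision of the geodesic between its ends. Thus all minimizers of both energies tend to $\xi^0$, and a small $\tau$ suffices. $\square$

### 3.2 Limit points of minimizers

**Proof of Proposition 2.** The hypothesis on $p$ says that $M^pg(M)\to0$ as $M\to\infty$. We first prove an approximation statement.

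*Claim.* Let $B$ be Lipschitz, $T\in L^2(D;K)$, $\varepsilon>0$ and $1\le\bar\alpha<\infty$. There is a Lipschitz $B'$ with $\|B'-B\|_{X_p}\le\varepsilon$ and

$$\|C[w_{B'},\alpha]-T\|_{L^2(D)}\le5\varepsilon\qquad\text{for all }\alpha\in[1,\bar\alpha]\cup\{\infty\}. \tag{7}$$

*Step 1: The cells.* By the Lebesgue differentiation and Vitali covering theorems, there are discs $U_1,\dots,U_N$ with disjoint closures in $D$, and colors $T_i\in K$, such that

$$\Big|D\setminus\bigcup_iU_i\Big|+\sum_i\int_{U_i}|T-T_i|^2dx\le\varepsilon^2. \tag{8}$$

Take the graph of Lemma 5. Attach the given discs to the terminals, the disc $U_i$ to $v_i$, and further small discs in $D$ to the remaining vertices, keeping all closures disjoint. Let $M_0=\operatorname{Lip}(B)+1$ and $b=g(M_0)$, and take $\delta$ from Lemma 4.

*Step 2: The edges.* Draw the planar graph in $\Omega$ with small discs as vertices. A diffeomorphism of $\Omega$ carries these discs to the cells: shrink them, move them one at a time, and expand them. The edges become disjoint smooth arcs that meet the closed cells only at their ends, transversally. We may arrange that each arc has a straight part.

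Inside each straight part choose a segment of length $\ell$, where

$$\bar\alpha\,\ell^2\sum_ec_e\le b\,\delta/2. \tag{9}$$

Thicken the arcs to thin disjoint tubes, and remove from each tube the closed rectangle lying over the chosen segment. The cells and the remaining parts of the tubes form Lipschitz domains $L_v\supset U_v$ with disjoint closures in $\Omega$.

For small $\kappa$, let $Q_e$ be the open rectangle whose axis is the chosen segment and whose width is $\kappa c_e\ell/b$. For $e=vv'$, its two ends lie in $\partial L_v$ and $\partial L_{v'}$. Use Lemma 3 to make the slope of the image equal to $M_0$ on $Q=\bigcup Q_e$. The weight then satisfies $w=b$ on $Q$ and $w\ge b$ on every $L_v$. We will not change it again on these sets.

By the Cauchy–Schwarz inequality, the means of $u\in W^{1,2}(\Omega)$ over the two ends of $Q_e$ differ by at most $(\kappa c_e)^{-1/2}[u]_{w,Q_e}$. By Poincaré's inequality and the trace embedding $W^{1,2}(L_v)\to L^4(\partial L_v)$, the mean over the end in $\partial L_v$ differs from $u_{U_v}$ by at most $c\kappa^{-1/4}[u]_{w,L_v}$. Here $c$ does not depend on $\kappa$.

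So (c) holds for small $\kappa$. Fix such a $\kappa\le\delta$, small enough that the change of the image can be made with $X_p$ norm at most $\varepsilon/2$. This is possible because $|Q|\to0$ as $\kappa\to0$.

*Step 3: The insulation.* Let $\Sigma=\overline Q\cup\bigcup_v\overline{L_v}$. Define $\tilde\phi:\Sigma\to\Delta$ to be the vertex of index $v$ on $\overline{L_v}$ and to be affine along each $Q_e$. This map is Lipschitz, and we extend it to a Lipschitz map $\Omega\to\Delta$. Fix a vertex $\phi^0$ of $\Delta$, and for small $h>0$ put

$$\phi=\phi^0+\big(1-\operatorname{dist}(\cdot,\Sigma)/h\big)_+(\tilde\phi-\phi^0),\qquad\zeta\equiv1,\qquad W=\{0<\operatorname{dist}(\cdot,\Sigma)<h\}.$$

Up to a null set, $Y\subset Q\cup W$. There is a constant $c_1$, independent of $h$, with $|W|\le c_1h$ and $\int_W|\nabla\phi|^2\le c_1/h$.

For large $M$, choose $h=c_1g(M)/(\delta\kappa)$, and use Lemma 3 to make the slope equal to $M$ on $W$. Call the resulting image $B'$ and put $w=w_{B'}$. Then $[\phi]^2_{w,W}\le\delta\kappa$ and $[\phi_v]^2_{w,Q_e}=\kappa c_e$, so (a) and (b) hold.

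As $M\to\infty$, we have $(2M)^p|W|=O(M^pg(M))\to0$. Thus the second change can also be made with $X_p$ norm at most $\varepsilon/2$. By (9), $\bar\alpha|Q|\le\delta\kappa/2$, so $\bar\alpha|Y|\le\delta\kappa$ for large $M$.

Lemmas 4 and 5 and inequality (8) now bound the $L^2$ error by $3\varepsilon$ on $\bigcup_iU_i$ and by $2\varepsilon$ on the rest of $D$. This proves (7).

*Step 4: The generic image.* We use the usual category argument for universal elements [7]. Let $\{T^i\}$ be a dense sequence in $L^2(D;K)$. Let $\mathcal U_{i,n}$ be the set of $B\in X_p$ for which some $\sigma<1/n$ satisfies

$$\max_{\alpha\in[1,n]\cup\{\infty\}}\|\mathcal S_\sigma(B,\alpha)-T^i\|_{L^2(D)}<1/n .$$

This set is open, since $\mathcal S_\sigma$ is continuous and $\alpha$ ranges over a compact set. It is dense by the Claim, because $\mathcal S_\sigma(B',\alpha)\to C[w_{B'},\alpha]$ uniformly in $\alpha$ for Lipschitz $B'$. By Baire's theorem, $\bigcap_{i,n}\mathcal U_{i,n}$ is a dense $G_\delta$.

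Given $B_o$ in this intersection and a target $T$, choose $T^{i_n}\to T$, and take $\sigma_n$ from the definition of $\mathcal U_{i_n,n}$. This gives the asserted convergence. Finally, $C_{\sigma,\infty}$ takes values in $K$ by Lemma 1, so it has no other limit points. $\square$

**Remark.** For the rational $g$, the restriction $p<2$ is necessary. If $B_o\in X_2$, then (5) bounds $1/w_{G_\sigma*B_o}$ in $L^1_{loc}$ for $0<\sigma\le1$. The maps $C_{\sigma,\alpha}$ are then bounded in $W^{1,1}_{loc}$ and in $L^\infty$, hence precompact in $L^2$. The set $L^2(D;K)$ is not compact.

## 4 Colorization near the threshold of convergence

We now take $D=(0,1)\times(\frac15,\frac45)$, with $C_o=q_0$ below $D$ and $C_o=q_1$ above it. The colors $q_0\ne q_1$ in $S^2_+$ are arbitrary, and $\theta$ is the angle between them. We observe the strip $U=(0,1)\times(\frac3{10},\frac7{10})$.

For $t\in[0,1]$, the two colors can be blended along the arc or along the chord:

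$$\gamma_{\rm arc}(t)=\frac{\sin((1-t)\theta)\,q_0+\sin(t\theta)\,q_1}{\sin\theta},\qquad\gamma_{\rm ch}(t)=\frac{(1-t)q_0+tq_1}{|(1-t)q_0+tq_1|}.$$

Since $\sin s/s$ is strictly decreasing on $(0,\pi)$, these differ unless $t\in\{0,\frac12,1\}$. For nearly orthogonal colors and $t=\frac14$, they are about $4^\circ$ apart.

**Proposition 3** *Let $D$ and $C_o$ be as above. For every regularization $\mathcal S_\sigma$ and every $\varepsilon>0$, there is $B_o\in\bigcap_{p<\infty}X_p$ with $\|B_o-1\|_\infty\le\varepsilon$ and*

$$\int_\Omega\exp\Big(\frac{\sqrt{R_o}}{\log^\beta(2+R_o)}\Big)dx<\infty\qquad\text{for all }\beta>1, \tag{10}$$

*which has the following property. For every $t\in[0,1]$ there is a sequence $\sigma_j\to0$ such that*

$$\limsup_j\|\mathcal S_{\sigma_j}(B_o,\infty)-\gamma_{\rm arc}(t)\|_{L^2(U)}\le\varepsilon,$$

$$\limsup_j\|\mathcal S_{\sigma_j}(B_o,\alpha)-\gamma_{\rm ch}(t)\|_{L^2(U)}\le\varepsilon\qquad\text{for every }\alpha\in[1,\infty).$$

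*In particular, if $\varepsilon$ is small, then $\mathcal S_\sigma(B_o,\alpha)$ has no limit as $\sigma\to0$ for any $\alpha\in[1,\infty]$, and*

$$\inf_{1\le\alpha<\infty}\ \limsup_{\sigma\to0}\|\mathcal S_\sigma(B_o,\alpha)-\mathcal S_\sigma(B_o,\infty)\|_{L^2(U)}>0 .$$

In terms of the gradient, Propositions 1 and 3 compare as follows.

| $g$ | Convergence if integrable for some $c>0$ | Integrable in the counterexample |
|---|---|---|
| rational | $\exp(c\lvert\nabla B_o\rvert)$ | $\exp(\lvert\nabla B_o\rvert^s)$ for all $0<s<1$ |
| exponential | $\exp\big(c\,e^{\lvert\nabla B_o\rvert^2/(2a^2)}\big)$ | $\exp\big(e^{s\lvert\nabla B_o\rvert^2/a^2}\big)$ for all $0<s<\frac12$ |

### 4.1 Construction of the brightness

We separate $U$ from each colored strip by a *gate*, an insulating wall whose apertures shrink to a Cantor set. This geometry is modeled on the examples in [11, 2]. We add valves in the apertures, which can be closed and later reopened by arbitrarily faint changes of the image.

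The construction depends on parameters $0<\kappa\le\delta\le1$, a finite set $\mathcal T\subset(0,1)$, and a large number $\Lambda$. They are fixed in Section 4.2.

**The Cantor set.** Fix a nondecreasing sequence $\nu_k\ge1$ that equals $k\log k\,(\log\log k)^2$ for large $k$, so that $\sum1/\nu_k<\infty$. Put $r_k=5^{-k-1}$.

In generation 1, cut $(0,1)$ into 25 equal intervals and keep the middle one. Suppose generation $k$ keeps $N_k$ intervals of length $r_k$, with union $A_k$. Cut each into five equal parts. Keep the second part, and keep the fourth as well if $2N_k\le\nu_{k+1}$. All other parts are *discarded* in generation $k+1$.

Each kept interval lies between two discarded intervals of the same generation, and generation $k$ discards at most $24N_k$ intervals. Moreover,

$$N_k\le\min\{\nu_k,2^k\},\qquad\sum_k1/N_k<\infty. \tag{11}$$

Indeed, the indices at which $N_k$ doubles contribute at most $2$ to the sum, and at all other indices $1/N_k<2/\nu_{k+1}$.

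Set $R_k=\max\{\Lambda,\nu_k^2\}$, and define $M_k$ by $g(M_k)=1/R_k$. We take $\Lambda$ so large that

$$M_1\ge9,\qquad20\Lambda^{-7/50}\le\kappa\min\{t,1-t\}\quad\text{for all }t\in\mathcal T. \tag{12}$$

**Bricks and valves.** Use coordinates $(x,y)$ with $y=0$ on the center line of the gate. The *bricks* of generation $k$ are the rectangles $J\times(-r_k,r_k)$ over the intervals $J$ discarded in that generation. The *valves* of generation $k$ are the rectangles $I\times(\frac9{20}r_k,\frac{11}{20}r_k)$ over the kept intervals $I$. All these open rectangles are disjoint.

A brick of generation $k$ is *filled* with a Lipschitz function that vanishes on its boundary and has slope $M_k$ a.e. By Lemma 3, this function can be arbitrarily small.

In a valve of generation $k$, write $s=(20y-10r_k)/r_k\in(-1,1)$, and put $\chi(s)=\min\{1,2-2|s|\}$. Define

$$\Gamma_k(m)=20N_k\Big(\int_{-1}^1\frac{ds}{g(m\chi(s))}\Big)^{-1}.$$

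This is the total vertical conductance of the valves of generation $k$ for the weight $g(m\chi)$. It is continuous in $m$, and $\Gamma_k(0)\ge10$. Both functions (2) satisfy $g(\frac45M)\le g(M)^{16/25}$, so

$$\Gamma_k(\tfrac45M_k)\le20N_k\,g(\tfrac45M_k)\le20R_k^{1/2-16/25}\le20\Lambda^{-7/50}.$$

Let $c_e$ be $t$ or $1-t$, with $t\in\mathcal T$. By (12), there is $m\le\frac45M_k$ with $\Gamma_k(m)=(1+\delta)\kappa c_e$. The valves are *closed with conductance $c_e$* when they carry the function

$$m\,\chi(s)\operatorname{dist}(x,h\mathbb Z),\qquad r_k/h\in\mathbb N. \tag{13}$$

This function vanishes on the boundary of each valve. Its $x$-derivative has modulus $m\chi(s)$ a.e., and its $y$-derivative has modulus at most $20mh/r_k$. We take $h$ so small that the latter bound is at most $1$ and the weight in the valves satisfies

$$\frac{g(m\chi)}{1+\delta}\le w\le g(m\chi). \tag{14}$$

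To *open* the valves, replace $x$ in (13) by a staircase $\vartheta(x)$. Choose $h'$ with $r_{k+1}/h'\in\mathbb N$. Let $\vartheta$ be continuous and equal to $x$ on $h'\mathbb Z$. On each interval of this grid, let it be constant on the first tenth and have slope $10/9$ on the rest.

Opening changes the function by at most $mh'$ and preserves its boundary values. The new slope is at most $\frac89M_k+1\le M_k$. Over the first tenths, which we call *channels*, the slope is at most $1$, so $w\ge g(1)$ there.

**The images $B_n$.** Let $t_n$ run periodically through $\mathcal T$. Place a lower gate at height $\frac14$ and an upper gate at height $\frac34$. The image $B_n$ is $1$ plus the following contributions from each gate:

- the bricks of generations $k\le n$ are filled;
- the valves of generations $k<n$ are open;
- the valves of generation $n$ are closed, with $c_e=1-t_n$ in the lower gate and $c_e=t_n$ in the upper gate.

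We obtain $B_{n+1}$ from $B_n$ by opening the valves of generation $n$ and adding generation $n+1$. Each $B_n$ is Lipschitz. The norm $\|B_1-1\|_\infty$ can be made arbitrarily small, and so can $\|B_{n+1}-B_n\|_\infty$ once $B_n$ is fixed.

### 4.2 Oscillation of minimizers with and without penalty term

**Proof of Proposition 3.** Consider the network with three cells: the two components of $D^c$, which are terminals, and $U$. The lower edge has conductance $1-t$ and the upper edge has conductance $t$, where $0<t<1$.

For finite $\alpha$, minimizing $E_\alpha$ means maximizing $\xi\cdot((1-t)q_0+tq_1)$, so the unique minimizer gives $U$ the color $\gamma_{\rm ch}(t)$. For $\alpha=\infty$, the triangle inequality shows that it gives $U$ the color $\gamma_{\rm arc}(t)$.

We apply Lemma 4 with $t=t_n$, $w=w_{B_n}$ and $b=1$. The set $Q_e$ is the union of the closed valves of the corresponding gate. In Steps 1 and 2, the constants do not depend on $n$, $\mathcal T$, $\delta$, $\kappa$ or $\Lambda$.

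*Step 1: Condition (c).* Fix a gate and $u\in W^{1,2}(\Omega)$. For a kept interval $I$ of generation $k\le n$, put $P_I=I\times(\frac{11}{20}r_k,r_k)$. On $P_I$ we have $w=1$. Consider any subset of a horizontal side of $P_I$ of length at least $r_k/50$. By the trace and Poincaré inequalities and scaling, the mean of $u$ over this subset differs from $u_{P_I}$ by at most $c[u]_{w,P_I}$.

Let $k<n$, and let $I'\subset I$ be kept in generation $k+1$. The channels over $I'$ have total width $r_k/50$. The vertical segments through them join the bottom of $P_I$ to the top of $P_{I'}$. They have length less than $r_k$, and $w\ge g(1)$ on them. Therefore

$$|u_{P_I}-u_{P_{I'}}|\le c\,[u]_{w,\,I\times(r_{k+2},r_k)}.$$

Let $\mu_k$ be the average of $u_{P_I}$ over generation $k$. All intervals of one generation have the same number of children, so averaging and the Cauchy–Schwarz inequality give

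$$|\mu_k-\mu_{k+1}|\le cN_k^{-1/2}[u]_{w,\{r_{k+2}<y<r_k\}}.$$

These strips overlap at most twice. By (11), $|\mu_1-\mu_n|\le c[u]_w$.

The rectangle $P_I$ of generation 1 and the cell above the gate lie in a fixed Lipschitz domain on which $w=1$. Hence $\mu_1$ is within $c[u]_w$ of the mean over that cell. By the trace estimate, $\mu_n$ is within $c[u]_w$ of the mean over the upper faces of the closed valves.

The same argument applies from below, with the reflected rectangles and no valves to cross. There we take the last rectangles to be $I\times(-r_n,\frac9{20}r_n)$. They reach the lower faces of the closed valves, and $w=1$ on them.

Finally, by (14), the means over the upper and lower faces differ by at most

$$\frac1{N_nr_n}\Big(\int_{Q_e}\frac1w\Big)^{1/2}[u]_{w,Q_e}\le\Big(\frac{1+\delta}{\Gamma_n(m)}\Big)^{1/2}[u]_{w,Q_e}=(\kappa c_e)^{-1/2}[u]_{w,Q_e}.$$

Thus there is a constant $c_*$ such that (c) holds whenever $c_*\sqrt\kappa\le\delta$.

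*Step 2: Conditions (a) and (b).* For each gate, let $f$ increase from $0$ to $1$ on $[-1,1]$ with $f'$ proportional to $1/g(m\chi)$, where $m$ belongs to its closed valves. Extend $f$ by constants. Since $\chi=1$ on an interval of length one, $f'\le1$. Put

$$d(x)=\operatorname{dist}(x,A_n),\qquad\ell(x)=\frac{r_n+\min\{d(x),r_1\}}{20},\qquad\psi(x,y)=f\Big(\frac{y-r_n/2}{\ell(x)}\Big).$$

The function $\psi$ varies only in the layer $|y-r_n/2|<\ell(x)$, where $|\nabla\psi|\le2/\ell$. Over $A_n$ this layer is $Q_e$, and (14) gives
$$[\psi]^2_{w,Q_e}\le\Gamma_n(m)=(1+\delta)\kappa c_e .$$

Over an interval $J$ discarded in generation $k\le n$, we have

$$\frac{r_k}{100}\le\ell\le\frac{3r_k}{10}.$$

The upper bound is clear for $k=1$. For $k\ge2$, it holds because the parent of $J$ meets $A_n$, so that $d\le5r_k$. The lower bound is clear for $k=n$. For $k<n$, it holds because $d\ge r_{k+1}$ on $J$.

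The layer over $J$ therefore lies in the brick, where $w=1/R_k$. Its contribution to $[\psi]_w^2$ is at most $R_k^{-1}\int_J8\ell^{-1}dx\le800/R_k$.

Let $\psi^-$ and $\psi^+$ be these functions for the lower and upper gates, and set

$$\phi=(1-\psi^-,\ \psi^--\psi^+,\ \psi^+),\qquad\zeta=(1-d(x)/r_n)_+ .$$

Then (a) and the first part of (b) hold. Within $Y$, the function $\zeta$ varies only in bricks of generation $n$, and each contributes at most $2/R_n$ to its energy. Consequently,

$$[\phi]^2_{w,Y\setminus Q}+[\zeta]^2_{w,Y\setminus Q}\le c\sum_{k=1}^\infty\frac{\nu_k}{\max\{\Lambda,\nu_k^2\}},\qquad|Y\cap\{\zeta>0\}|\le cN_nr_n^2. \tag{15}$$

The sum tends to zero as $\Lambda\to\infty$, by dominated convergence.

*Step 3: Choice of the parameters.* Choose $\mathcal T$ so that for each $t\in[0,1]$ there is $t'\in\mathcal T$ at which both $\gamma_{\rm arc}$ and $\gamma_{\rm ch}$ are within $\varepsilon/2$ of their values at $t$. Choose $\delta$ so that Lemma 4 holds with accuracy $\varepsilon/2$ for the finitely many networks with $t\in\mathcal T$. Next choose $\kappa\le\delta$ with $c_*\sqrt\kappa\le\delta$. Last, choose $\Lambda$ so that (12) holds and the first bound in (15) is at most $\delta\kappa$.

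Since $N_nr_n^2\to0$, Lemma 4 gives

$$\|C[w_{B_n},\infty]-\gamma_{\rm arc}(t_n)\|_{L^2(U)}\le\frac\varepsilon2,\qquad\|C[w_{B_n},\alpha]-\gamma_{\rm ch}(t_n)\|_{L^2(U)}\le\frac\varepsilon2. \tag{16}$$

The first inequality holds for all $n$. The second holds for each finite $\alpha\ge1$ and all large $n$.

*Step 4: A single image.* Start with $\|B_1-1\|_\infty\le\varepsilon/2$ and $\eta_0=\varepsilon$. Suppose $B_n$ has been constructed. By the definition of a regularization and the compactness of $[1,\infty]$, there are $\sigma_n<1/n$ and $0<\eta_n\le\eta_{n-1}/2$ such that

$$\sup_\alpha\|\mathcal S_{\sigma_n}(B,\alpha)-C[w_{B_n},\alpha]\|_{L^2}\le\frac1n\qquad\text{whenever }\|B-B_n\|_\infty\le\eta_n. \tag{17}$$

Construct $B_{n+1}$ with $\|B_{n+1}-B_n\|_\infty\le\eta_n/2$. The uniform limit $B_o$ satisfies $\|B_o-B_n\|_\infty\le\eta_n$ for all $n$, and $\|B_o-1\|_\infty\le\varepsilon$.

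Given $t$, take the subsequence of $\sigma_n$ along which $t_n=t'$. Then (16) and (17) give the two asserted estimates. The final assertions of the proposition follow by taking $t=0$, $t=1$ and $t=\frac14$.

*Step 5: Regularity.* The bricks and valves of generation $k$ have total area at most $cN_kr_k^2\le c\,12^{-k}$. On them, every $B_n$ has slope at most $M_k\le a\sqrt{R_k}$, which grows polynomially in $k$. Each of them is modified at most twice. Hence $B_n\to B_o$ in $W^{1,p}$ for every finite $p$.

It follows that $R_o\le R_k$ on the pieces of generation $k$, and that $R_o=1$ a.e. elsewhere. For each $\beta>1$,

$$\sup_{1\le R\le R_k}\frac{\sqrt R}{\log^\beta(2+R)}=O\Big(\frac{\nu_k}{\log^\beta k}\Big)=o(k).$$

The integral in (10) is therefore at most $c+c\sum_k12^{-k}e^{o(k)}$, which is finite. $\square$

## 5 Conclusion

The smoothing in the weighted harmonic map model can be removed, and the penalty method converges uniformly in the smoothing scale, when $\exp(c\sqrt{R_o})$ is integrable. Both statements can fail when the exponent is divided by $\log^\beta(2+R_o)$ with $\beta>1$. The penalty fails because the color transition concentrates on a set of vanishing area, where leaving the sphere costs almost nothing. For generic images in the Sobolev classes of Proposition 2, with constant colors given on discs, the convex hull of those colors is the only restriction on the limit points of the constrained colorization.

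These results are asymptotic and make no assertion about computations at one fixed resolution. We have not treated the range $0<\beta\le1$, and Proposition 1 does not cover images with jumps.

## References

[1] L. Ambrosio, A. Pinamonti, and G. Speight. Weighted Sobolev spaces on metric measure spaces. *J. Reine Angew. Math.*, 746:39–65, 2019. arXiv:1406.3000.

[2] A. Kh. Balci, L. Diening, and M. Surnachev. New examples on Lavrentiev gap using fractals. *Calc. Var. Partial Differential Equations*, 59:180, 2020. arXiv:1906.04639.

[3] R. Benguria, H. Brezis, and E. H. Lieb. The Thomas–Fermi–von Weizsäcker theory of atoms and molecules. *Comm. Math. Phys.*, 79:167–180, 1981.

[4] M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*, 12(8):1153–1176, 2002.

[5] F. Catté, P.-L. Lions, J.-M. Morel, and T. Coll. Image selective smoothing and edge detection by nonlinear diffusion. *SIAM J. Numer. Anal.*, 29(1):182–193, 1992.

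[6] R. Ferreira, I. Fonseca, and M. L. Mascarenhas. A chromaticity-brightness model for color images denoising in a Meyer's "u+v" framework. *Calc. Var. Partial Differential Equations*, 56:140, 2017. arXiv:1603.07647.

[7] K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. *Bull. Amer. Math. Soc.*, 36(3):345–381, 1999.

[8] S. H. Kang and R. March. Variational models for image colorization via chromaticity and brightness decomposition. IMA Preprint 2138, 2006; *IEEE Trans. Image Process.*, 16(9):2251–2261, 2007.

[9] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[10] E. Sandier and I. Shafrir. On the uniqueness of minimizing harmonic maps to a closed hemisphere. *Calc. Var. Partial Differential Equations*, 2:113–122, 1994.

[11] V. V. Zhikov. Weighted Sobolev spaces. *Sb. Math.*, 189(8):1139–1170, 1998.

[12] V. V. Zhikov. Density of smooth functions in weighted Sobolev spaces. *Dokl. Math.*, 88(3):669–673, 2013.
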